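# Conjugate gradient methods at nondegenerate nonsmooth minimizers: false convergence, a lower bound and a convergent three-term method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi and Hosseini asked how their sufficient descent three-term conjugate gradient (CG) method could be adapted to nonsmooth problems. We study this question for CG methods in general, near a nondegenerate minimizer of a composite function whose active manifold has positive dimension. Two negative results are proved for runs that stay at points of differentiability and use exact or sufficiently accurate strong Wolfe line searches. First, if the nonsmooth term is a Euclidean norm, the Lotfi–Hosseini method and the methods of Polak–Ribière type miss the minimizer from all nearby starting points outside a set of density zero. Second, under quadratic growth, every choice of CG parameters needs $\Omega(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$ from the worst starting point, although the function and the dimension are fixed. We then modify the Lotfi–Hosseini method by bounding the slope of its directions from above. For locally Lipschitz functions with bounded level sets, the new method has a Clarke stationary cluster point. Its error is $O(k^{-1/2})$ for convex functions, and $O(k^{-1})$ if they also grow quadratically. It remains r-linearly convergent on smooth uniformly convex functions.

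*2020 Mathematics Subject Classification.* 90C30, 49J52, 90C60.

*Keywords.* Nonsmooth optimization; Three-term conjugate gradient method; Strong Wolfe line search; Iteration complexity.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz and may be nondifferentiable at the solution. Write $f_k=f(x_k)$, and let $g_k$ be the gradient at $x_k$. The conjugate gradient (CG) methods that we consider take the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\quad k\ge1. \tag{3}$$

The step length either minimizes $f$ along the ray, or satisfies the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k, \tag{4}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{5}$$

with $0<\delta<\sigma<1$. For exact searches we put $\sigma=0$.

The methods preferred in practice include those of Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), Liu–Storey (LS), Dai–Liao (DL) [8] and Hager–Zhang (HZ) [11]. They restart by themselves, in the sense that $\beta_k$ is small when the gradient changes little. Gilbert and Nocedal [10] based their convergence theory on this feature. Lotfi and Hosseini [15] gave a three-term method of this kind that has sufficient descent for any line search. They proved global convergence for smooth functions and r-linear convergence for smooth uniformly convex ones, and proposed the nonsmooth case as future work.

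CG ideas entered nonsmooth optimization through the conjugate subgradient methods of Wolfe [19] and Lemaréchal [13]. Recent variants are due to Bethke, Griewank and Walther [4] and to Jauny and Kumar [12]. For classical methods applied without modification, the record is mixed. Lewis and Overton [14] observed that BFGS usually converges linearly on nonsmooth problems. Examples of failure are known for steepest descent [19, 1], for scaled memoryless BFGS [2] and for full BFGS [20], whereas unscaled memoryless BFGS always succeeds on the test function of [2], see [3]. These failure results concern specially chosen functions. The black-box lower bounds of [17] need a dimension that grows with the accuracy.

Our results hold at every minimizer in a standard class, described in Assumption 3.2. It includes nondegenerate solutions of group-sparse regression and of largest eigenvalue problems. The first two results concern runs that stay at points of differentiability, with $\sigma$ below an explicit threshold. Exact searches are always allowed.

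- **False convergence (Theorem 3.3).** If the nonsmooth term is a Euclidean norm, a self-restarting method started near the minimizer barely moves along the active manifold. Except for starting points in a cusp, its infinite runs converge r-linearly to a point that is not the minimizer. On one uniformly convex function of three variables, the method of [15] fails from almost every nearby starting point, for all its parameter values (Proposition 5.1).
- **A lower bound for all parameters (Theorem 4.1, Corollary 4.2).** Under quadratic growth, $\Omega(1/\varepsilon)$ iterations are needed from the worst starting point. The $\beta_k$ may be arbitrary real numbers, chosen with full knowledge of $f$.
- **A convergent method (Theorems 3.6, 4.3 and 4.4).** One safeguard makes the method of [15] globally convergent on locally Lipschitz functions with bounded level sets. It needs $O(1/\varepsilon)$ iterations on convex functions with quadratic growth.

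The lower bound is specific to the CG recursion with accurate searches. At minimizers of this type, with quadratic growth and slightly more smoothness, the first-order method of Davis and Jiang [9] converges locally at a nearly linear rate.

Section 2 describes the methods and the new algorithm. Section 3 treats convergence and Section 4 treats rates. Examples are given in Section 5.

## 2. Motivation and algorithm

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Cheng et al. [6] introduced the parameter

$$\beta_k^{MLS-DL}=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{-g_{k-1}^Td_{k-1}}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t>0. \tag{6}$$

The method of [15], called TMLS-DL, inserts it into the three-term direction of [16],

$$d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}. \tag{7}$$

This is (3) with $\theta_k=1+\beta_kg_k^Td_{k-1}/\|g_k\|^2$. For every real $\beta_k$,

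$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|^2=\|g_k\|^2+\beta_k^2\Big(\|d_{k-1}\|^2-\frac{(g_k^Td_{k-1})^2}{\|g_k\|^2}\Big). \tag{8}$$

Every descent direction in the span of $g_k$ and $d_{k-1}$ is a positive multiple of a direction (7). Thus (7), with free parameters, produces the iterates of every descent method (3).

We call a method *self-restarting* if there are constants $0\le\nu<1$ and $B>0$, which may depend on bounds for the gradient norms, such that

$$|\beta_k|\le\nu+B\,\frac{\|y_{k-1}\|+\|s_{k-1}\|}{|g_{k-1}^Td_{k-1}|}. \tag{9}$$

This is a version of Property (∗) of [10] that does not presuppose a Lipschitz gradient.

Condition (5) gives $d_{k-1}^Ty_{k-1}\ge(1-\sigma)|g_{k-1}^Td_{k-1}|$, and the first numerator in (6) is at most $2\|g_k\|\|y_{k-1}\|$. Hence (6) satisfies (9) with $\nu=0$. So do the PRP, HS, LS and DL parameters used in (7), their nonnegative truncations, and

$$\beta_k^{HZ}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-2\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}.$$

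Define the *slope* of the $k$th direction by

$$\eta_k=-g_k^Td_k/\|d_k\|.$$

Then (4) reads $f_k-f_{k+1}\ge\delta\eta_k\|s_k\|$.

The linear rate in [15] rests on the estimate $\|d_k\|\le C\|g_k\|$. We shall see that this estimate persists near a conical singularity. There the gradient stays away from zero, so the slope does too. The whole path is then no longer than a multiple of the initial gap in $f$, and it cannot follow the valley to the minimizer.

This suggests forbidding directions that are too steep. Put

$$G_k=\max_{j\le k}\|g_j\|,\qquad \bar\eta_k=\frac{\gamma G_k}{\sqrt{k+1}},$$

and define

$$\beta_k=\begin{cases}\beta_k^{MLS-DL},&\|g_k\|\le\bar\eta_k,\\[4pt] \dfrac{\|g_k\|}{\|P_kd_{k-1}\|}\sqrt{\dfrac{\|g_k\|^2}{\bar\eta_k^2}-1},&\|g_k\|>\bar\eta_k.\end{cases} \tag{10}$$

In the second case we call iteration $k$ *capped*. By (8), $\eta_k\le\bar\eta_k$ always holds, with equality at capped iterations. Below, $\partial f$ is the Clarke subdifferential [7].

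**Algorithm 2.1.** *Three-Term CG Method with Capped Slope*

*Step 0:* Choose $0<\delta<\sigma<1$, $t>0$ and $\gamma\ge\sqrt{192/(\delta(1-\sigma))}$. Choose $x_0$ and $g_0\in\partial f(x_0)$. Set $k=0$.

*Step 1:* If $g_k=0$, stop.

*Step 2:* Set $d_0=-g_0$ if $k=0$. Otherwise obtain $d_k$ from (7) and (10).

*Step 3:* Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_k+\alpha_kd_k)$ satisfying (4) and (5).

*Step 4:* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

## 3. Convergence Analysis

We first prove that self-restarting methods fail, and then that Algorithm 2.1 converges. The results on Algorithm 2.1 do not use Assumption 3.2.

**Assumption 3.1.** The function $f$ is locally Lipschitz and its level sets are bounded. We write $f^*=\min f$, $\Delta_k=f_k-f^*$ and $\mathcal L=\{x:f(x)\le f_0\}$.

**Assumption 3.2.** The minimizer $x^*$ is unique, and near it

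$$f(x)=h(x)+\max_{u\in K}u^TF(x).$$

Here $h$ and $F:\mathbb R^n\to\mathbb R^m$ are $C^2$, $1\le m<n$, and $K\subset\mathbb R^m$ is compact and convex. Moreover, $F(x^*)=0$, the matrix $A=F'(x^*)$ has rank $m$, and

$$\nabla h(x^*)+A^Tu^*=0\quad\text{for some }u^*\in\operatorname{int}K.$$

This is the composite structure of Shapiro [18], with nondegeneracy and strict complementarity. The *active manifold* is $\{F=0\}$. Let $\Pi$ be the orthogonal projector onto its tangent space $\ker A$, and let $Q=I-\Pi$. We call $x^*$ *conical* if $K$ is the Euclidean unit ball, so that $f=h+\|F\|$. Put

$$\sigma_*=\frac{\min_{u\in\operatorname{bd}K}\|A^T(u-u^*)\|}{\max_{u\in\operatorname{bd}K}\|A^T(u-u^*)\|}\in(0,1].$$

A finite or infinite run of (2)–(3), with exact or strong Wolfe searches, is *admissible* if $f$ is differentiable at all its iterates and one of the following holds:

- **(a)** the directions are given by (7) with arbitrary real $\beta_k$, and $\sigma<\sigma_*$;
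- **(b)** the method is TMLS-DL, and $\sigma<1/2$;
- **(c)** $\theta_k=1$ and $g_k^Td_k\le-c_0\|g_k\|^2$ for a constant $c_0>1/2$, and $\sigma<1$.

Case (c) includes the HZ method, which has $c_0=7/8$ by [11, Theorem 1.1].

**Remark 3.1.** In proofs under Assumption 3.2 we take $x^*=0$ and $f^*=0$, and work in a ball $\mathcal N=\{\|x\|\le\varrho\}$. Since the level sets shrink to $x^*$, every run started close enough to $x^*$ stays in $\mathcal N$. The letters $c,C$ denote positive constants that depend only on $f$ and the fixed parameters of the method. They remain valid when $\varrho$ is decreased, which we do finitely many times.

Put $\ell=h+u^{*T}F$. Then $\ell(0)=0$, $\nabla\ell(0)=0$, and $f-\ell$ lies between $c\|F\|$ and $C\|F\|$. Also $F(x)=AQx+O(\|x\|^2)$. Absorbing a term $\|Qx\|^2$, we obtain on $\mathcal N$

$$\|Qx\|\le C\big(f(x)+\|\Pi x\|^2\big),\qquad f(x)\le C\big(\|Qx\|+\|x\|^2\big). \tag{11}$$

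The function $f$ is not differentiable where $F=0$, because $F'$ is onto and $K$ has interior points. At a point of differentiability, any maximizing $u$ therefore lies on the boundary of $K$. The gradient there is

$$g(x)=\nabla h(x)+F'(x)^Tu=A^T(u-u^*)+O(\|x\|).$$

Consequently, for a constant $M$,

$$c\le\|g(x)\|\le M,\qquad \|\Pi g(x)\|\le C\|x\|. \tag{12}$$

The first lemma limits how fast a CG direction can turn toward the active manifold.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, and consider an admissible run in $\mathcal N$. There are multiples $v_k$ of $d_k$ with $1\le\|v_k\|\le C$, and scalars $p_k,q_k$ with $p_0=0$, such that*

$$v_k=p_kv_{k-1}+q_kg_k,\qquad \pi_k:=1-|p_k|\ge c\big(q_k^2+\|d_k\|^{-2}\big), \tag{13}$$

*where $v_{-1}=0$. With $\tau_k=\|\Pi v_k\|$ and $\omega_k=\max_{j\le k}\|\Pi g_j\|$, we have*

$$\tau_k^2\le(1-\pi_k)\tau_{k-1}^2+C\omega_k^2. \tag{14}$$

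*Proof.* Set $\beta_0=0$, $\theta_0=1$ and $n_{-1}=0$. We find numbers $n_k$ with $c\|d_k\|\le n_k\le\|d_k\|$ and

$$n_k^2\ge\beta_k^2n_{k-1}^2+c(1+\theta_k^2). \tag{15}$$

For $k=0$ this inequality follows from (12), so let $k\ge1$.

In case (a), fix $\bar\sigma\in(\sigma/\sigma_*,1)$. For small $\varrho$ we have $\sigma\|g_{k-1}\|\le\bar\sigma\|g_k\|$, and so (5) gives

$$|g_k^Td_{k-1}|\le\bar\sigma\|g_k\|\|g_{k-1}\|.$$

Take $n_j^2=\|d_j\|^2-\bar\sigma\|g_j\|^2$ for all $j\ge0$. By (8), $n_j^2\ge(1-\bar\sigma)\|d_j\|^2$ and

$$n_k^2\ge\beta_k^2n_{k-1}^2+(1-\bar\sigma)\big(\|g_k\|^2+\bar\sigma\beta_k^2\|g_{k-1}\|^2\big).$$

Since $|\theta_k|\le1+C|\beta_k|$, this implies (15).

In cases (b) and (c), take $n_j=\|d_j\|$. In case (b), the first term of (6) lies in $[0,2\|g_k\|^2/\|g_{k-1}\|^2]$, and the second is $O(\|s_{k-1}\|)$. Thus $|\theta_k-1|\le2\sigma+C\varrho\le\sigma+\frac12<1$. Now (15) follows from (8), written as

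$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+\big(1-(\theta_k-1)^2\big)\|g_k\|^2.$$

In case (c), it follows from

$$\beta_k^2\|d_{k-1}\|^2=\|d_k+g_k\|^2\le\|d_k\|^2-(2c_0-1)\|g_k\|^2.$$

Put $v_k=-d_k/n_k$, $p_k=\beta_kn_{k-1}/n_k$ and $q_k=\theta_k/n_k$. Dividing (15) by $n_k^2$ and using $1-p_k^2\le2\pi_k$ proves (13). Finally, since $|p_k|+\pi_k=1$, the Cauchy–Schwarz inequality gives

$$\tau_k^2\le\big(|p_k|\tau_{k-1}+|q_k|\omega_k\big)^2\le|p_k|\tau_{k-1}^2+\frac{q_k^2}{\pi_k}\omega_k^2.$$

This proves (14). □

The next lemma plays the role that uniform convexity plays in [15].

**Lemma 3.2.** *Let Assumption 3.2 hold with $x^*$ conical. Let $x$ and $x+s$ be distinct points of differentiability in $\mathcal N$ such that*

$$\|\Pi s\|\le\tfrac12\|s\|,\qquad f(x+s)\le f(x),\qquad \eta:=-g(x)^Ts/\|s\|>0.$$

*Then, with $r=\|F(x)\|$,*

$$\|s\|\le Cr\eta,\qquad \|g(x+s)-g(x)\|\le C\|s\|/r. \tag{16}$$

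*If $x+s$ minimizes $f$ along the ray, then also $f(x)-f(x+s)\ge c\eta\|s\|$.*

*Proof.* Put $u=F(x)/r$, $w=F'(x)s$, $w_\perp=w-(u^Tw)u$ and $z=F(x)+w$. The assumption on $\Pi s$ gives $c\|s\|\le\|w\|\le C\|s\|$. We have $\nabla h(x)^Ts=-u^{*T}w+O(\varrho\|s\|)$, and Taylor's formula gives

$$\begin{aligned}f(x+s)-f(x)&=\nabla h(x)^Ts+\|z\|-r+O(\|s\|^2)\\&=-\eta\|s\|+\|z\|-u^Tz+O(\|s\|^2).\end{aligned} \tag{17}$$

The first line yields $0\ge(1-\|u^*\|)\|w\|-2r-C\varrho\|s\|$. Hence $\|s\|\le Cr$ and $\|z\|\le Cr$. The second line then yields

$$\|w_\perp\|^2\le2\|z\|\big(\|z\|-u^Tz\big)\le Cr\big(\eta\|s\|+\|s\|^2\big).$$

On the other hand,

$$-\eta\|s\|=(1-u^{*T}u)\,u^Tw-u^{*T}w_\perp+O(\varrho\|s\|).$$

Since $1-u^{*T}u\ge1-\|u^*\|>0$, this bounds $|u^Tw|$. For small $\varrho$ it follows that $\|s\|\le C(\|w_\perp\|+\eta\|s\|)$. Square this inequality and use $\eta\|s\|\le Cr$ to get

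$$\|s\|^2\le Cr\eta\|s\|+Cr\|s\|^2.$$

The last term can be absorbed because $r\le C\varrho$. This proves the first bound in (16). The second follows from the formula for $g$ and

$$\Big\|\frac{F(x+s)}{\|F(x+s)\|}-u\Big\|\le\frac{2\|F(x+s)-F(x)\|}{r}.$$

For the last assertion, note that $\|z\|-u^Tz\le\|w\|^2/(2r)$. By the expansion (17), a short trial step of length $\lambda$ along the ray changes $f$ by at most $-\eta\lambda+C\lambda^2/r$. Taking $\lambda=r\eta/(2C)$ shows that the exact search decreases $f$ by at least $cr\eta^2$. Now apply (16). □

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold with $x^*$ conical, and consider a self-restarting method. There are $\rho_0,C>0$ such that every admissible run with $\|x_0-x^*\|\le\rho_0$ satisfies*

$$\|\Pi(x_k-x_0)\|\le C\|x_0-x^*\|^2\quad\text{for all }k. \tag{18}$$

*If the run is infinite, it converges r-linearly to a point $\bar x$ of the active manifold. The run stays bounded away from $x^*$ unless*

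$$\|\Pi(x_0-x^*)\|\le C\|x_0-x^*\|^2.$$

*These exceptional starting points fill a fraction $O(\rho^{\,n-m})$ of the ball of radius $\rho$ about $x^*$.*

*Proof.* We first bound the directions. Whenever Lemma 3.2 applies to step $k$, it gives $\|y_k\|+\|s_k\|\le C_1\eta_k$. Put $D=(M+BC_1)/(1-\nu)$, so that $\|d_0\|\le D$.

Suppose that $\|d_j\|\le D$ for $j\le k$. Then $\pi_j\ge c/D^2$, and (14) gives

$$\|\Pi d_k\|/\|d_k\|\le\tau_k\le CD\omega_k. \tag{19}$$

By (12), the right side is at most $1/2$ for small $\varrho$. Hence Lemma 3.2 applies to step $k$, and (9) yields

$$\|d_{k+1}\|\le\|g_{k+1}\|+|\beta_{k+1}|\|d_k\|\le M+\nu D+B\frac{\|y_k\|+\|s_k\|}{\eta_k}\le D.$$

Thus all directions are bounded by $D$. Since $|g_k^Td_k|\ge\frac12\|g_k\|^2$, we have $\eta_k\ge c$. Condition (4), or the last part of Lemma 3.2 for exact searches, now gives

$$\|s_k\|\le C(f_k-f_{k+1}). \tag{20}$$

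The path therefore has length at most $C\Delta_0$, and $\Delta_0\le C\|x_0\|$ by (11). It follows from (12) that $\omega_k\le C\|x_0\|$. By (19) and (20),

$$\|\Pi(x_k-x_0)\|\le C\Delta_0\,\omega_k, \tag{21}$$

which proves (18).

Let the run be infinite. By (20) it has a limit $\bar x$, and $\|x_k-\bar x\|\le C(f_k-f(\bar x))$. From (5) and (16),

$$c\le(1-\sigma)\eta_k\le\|y_k\|\le C\|s_k\|/\|F(x_k)\|. \tag{22}$$

Hence $\|F(x_k)\|\le C(f_k-f_{k+1})$ and $F(\bar x)=0$. Since $\|\nabla\ell\|\le C\varrho$ on $\mathcal N$,

$$f_k-f(\bar x)\le C\varrho\|x_k-\bar x\|+2\|F(x_k)\|\le\tfrac12\big(f_k-f(\bar x)\big)+C(f_k-f_{k+1}).$$

So $f_k-f(\bar x)$ decreases geometrically, and $x_k\to\bar x$ r-linearly.

The assertion that the run stays away from $x^*$ follows from (18). Within the ball of radius $\rho$, the exceptional points satisfy $\|\Pi x_0\|\le C\rho^2$, so their volume is $O(\rho^{2(n-m)}\rho^m)$. □

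We now turn to Algorithm 2.1. Write $e_k=-d_k/\|d_k\|$, and let $G$ bound the norms of all subgradients on $\mathcal L$.

**Lemma 3.4.** *Under Assumption 3.1, Algorithm 2.1 is well defined. At a capped iteration,*

$$e_k=\vartheta_ke_{k-1}+\lambda_kg_k,\qquad \lambda_k\ge\frac{(1-\sigma)\bar\eta_k}{2G_k^2},\qquad 0\le1-\vartheta_k\le\lambda_k\bar\eta_k. \tag{23}$$

*Proof.* Let $\alpha$ minimize $f(x_k+\alpha d_k)+\delta\alpha\|g_k\|^2$ over $\alpha\ge0$. Then (4) holds. If $\alpha>0$, Fermat's rule and the chain rule [7] give $g\in\partial f(x_k+\alpha d_k)$ with $g^Td_k=-\delta\|g_k\|^2$. If $\alpha=0$, some $g\in\partial f(x_k)$ has $g^Td_k\ge-\delta\|g_k\|^2$, and a convex combination with $g_k$ gives equality. In both cases (5) holds, so Step 3 can be carried out. The denominators in (6) are positive by (5) and (8).

At a capped iteration $k+1>\gamma^2$, and in particular $k\ge1/(1-\sigma)$. Thus $b=g_k^Te_{k-1}$ satisfies

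$$|b|\le\sigma\bar\eta_{k-1}\le\sigma\sqrt{1+1/k}\;\bar\eta_k\le\tfrac{1+\sigma}2\bar\eta_k<\|g_k\|.$$

Hence $P_kd_{k-1}\ne0$, and (10) is defined.

By (7), the representation in (23) holds with $\vartheta_k>0$. Its components orthogonal and parallel to $g_k$ give

$$\vartheta_k^2=\frac{\|g_k\|^2-\bar\eta_k^2}{\|g_k\|^2-b^2}\le1,\qquad \lambda_k\|g_k\|^2=\bar\eta_k-\vartheta_kb\ge\tfrac{1-\sigma}2\bar\eta_k.$$

Finally,

$$1-\vartheta_k^2=(e_k-\vartheta_ke_{k-1})^T(e_k+\vartheta_ke_{k-1})=\lambda_k(\bar\eta_k+\vartheta_kb)\le\lambda_k\bar\eta_k(1+\vartheta_k).\quad□$$

By (23), capped directions accumulate subgradients with positive weights, as in the conjugate subgradient methods [13, 19]. The next lemma converts this into a decrease of $f$. From now on we assume that Algorithm 2.1 does not stop, since otherwise it has found a stationary point.

**Lemma 3.5.** *Let Assumption 3.1 hold, let $\{x_j\}$ be generated by Algorithm 2.1, and let $k\ge1$. Suppose that $X:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, and that $\|X(x_j)\|\le R$ and $g_j^TX(x_j)\ge a$ for $k\le j\le2k$. Then*

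$$a\le\frac{f_k-f_{2k}}8+\frac{2\gamma GR}{\sqrt k}. \tag{24}$$

*Proof.* Put $E=\gamma G/\sqrt k$, so that $\bar\eta_j\le E$ for $j\ge k$. We may assume $a>2ER$. Then $\|g_j\|>2E$ for $k\le j\le2k$, and all these iterations are capped.

Let $\xi_j=e_j^TX(x_j)$. For $k<j\le2k$, (23) gives

$$\xi_j\ge e_{j-1}^TX(x_j)-\lambda_jER+\lambda_ja\ge\xi_{j-1}-\|s_{j-1}\|+\lambda_ja/2.$$

Together with (4), this yields

$$\frac{f_k-f_{2k}}\delta\ge\sum_{j=k+1}^{2k}\bar\eta_{j-1}\|s_{j-1}\|\ge\frac a2\sum_{j=k+1}^{2k}\bar\eta_{j-1}\lambda_j+\sum_{j=k+1}^{2k}\bar\eta_{j-1}(\xi_{j-1}-\xi_j).$$

The sequence $\bar\eta_j$ is the product of a nondecreasing and a decreasing sequence, and its total variation on $[k,2k]$ is at most $2E$. Summation by parts shows that the last sum is at least $-4ER$.

By (23) and $\sqrt{j(j+1)}\le3k$,

$$\bar\eta_{j-1}\lambda_j\ge\frac{(1-\sigma)\gamma^2}{6k}\,\frac{G_{j-1}}{G_j}.$$

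Moreover $G_k>2E\ge G/\sqrt k$. The inequality $x\ge1+\ln x$ therefore gives

$$\sum_{j=k+1}^{2k}\frac{G_{j-1}}{G_j}\ge k-\tfrac12\ln k\ge\frac k2.$$

Consequently,

$$f_k-f_{2k}\ge\frac{\delta(1-\sigma)\gamma^2}{24}\,a-4ER\ge8a-4ER,$$

and (24) follows. □

**Theorem 3.6.** *Under Assumption 3.1, the sequence generated by Algorithm 2.1 has a cluster point $\bar x$ with $0\in\partial f(\bar x)$. In particular, $\liminf\|g_k\|=0$ if $f$ is continuously differentiable.*

*Proof.* Suppose that the compact set $\Omega$ of cluster points contains no stationary point. We construct a pseudo-gradient field, as in [5].

Let $z\in\Omega$. Separation and the upper semicontinuity of $\partial f$ give a vector $w_z$ such that $g^Tw_z\ge1$ for all $g\in\partial f(x)$ and all $x$ near $z$. Combine finitely many of these vectors by a smooth partition of unity, and rescale. The result is a bounded 1-Lipschitz field $X$ and a number $a>0$ such that $g^TX(x)\ge a$ for all $g\in\partial f(x)$ and all $x$ in a neighborhood of $\Omega$.

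All sufficiently late iterates lie in this neighborhood, so (24) holds for all large $k$. Its right side tends to zero, which is a contradiction. □

## 4. Convergence Rate Analysis

We begin with a lower bound. It requires neither the self-restarting property nor a conical minimizer.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. There are $\rho_0,c_1,C>0$ with the following property. For an admissible run, put $\rho=\|x_0-x^*\|$ and $\Lambda=\Delta_0+\rho^2$. If $\rho\le\rho_0$, then*

$$\|\Pi(x_k-x_0)\|\le Ck\Lambda\rho\qquad\text{whenever }k\le c_1/\Lambda. \tag{25}$$

*The constants do not depend on the choice of the $\beta_k$.*

*Proof.* Let $1\le k\le c_1/\Lambda$, and suppose that $\|\Pi x_j\|\le2\rho$ for all $j<k$. We prove (25) with a constant $C$ independent of $c_1$. For $c_1\le1/C$ this gives $\|\Pi x_k\|\le2\rho$, so the theorem follows by induction.

By (11) and the monotonicity of $f_j$, we have $\Lambda\le C\rho$ and

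$$\|Qx_j\|\le C\Lambda \tag{26}$$

for $j<k$. Hence $\omega_{k-1}\le C\rho$ by (12). Summing (14) gives

$$\max_{j<k}\tau_j^2+\sum_{j=1}^{k-1}\pi_j\tau_{j-1}^2\le Ck\rho^2. \tag{27}$$

Since $k\rho^2\le c_1$, we may assume that $\tau_j\le1/2$ for $j<k$. Then $\|Qv_j\|\ge1/2$, and we can define

$$S_j=\frac{(\Pi v_j)(Qv_j)^T}{\|Qv_j\|^2},\qquad \|S_j\|\le2\tau_j\le1.$$

The step $s_j$ is parallel to $v_j$, so $\Pi s_j=S_jQs_j$.

In particular, $\|\Pi x_k\|\le C\rho+\|Qx_k\|$. Inserting this into (11) gives $\|Qx_k\|\le C(\Lambda+\|Qx_k\|^2)$. Since $\|Qx_k\|\le\varrho$, the bound (26) holds for $j=k$ as well.

Summation by parts gives

$$\Pi(x_k-x_0)=S_{k-1}Qx_k-S_0Qx_0-\sum_{j=1}^{k-1}(S_j-S_{j-1})Qx_j. \tag{28}$$

It remains to bound the variation of $S_j$. Let $v'=v_{j-1}$ if $p_j\ge0$, and $v'=-v_{j-1}$ otherwise. Replacing $v_{j-1}$ by $v'$ does not change $S_{j-1}$. By (13), $v_j-v'=-\pi_jv'+q_jg_j$, and so

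$$\|v_j-v'\|\le C\sqrt{\pi_j},\qquad \|\Pi(v_j-v')\|\le\pi_j\tau_{j-1}+C\rho.$$

For nonzero vectors $w,w'$ we have the identity

$$\Big\|\frac w{\|w\|^2}-\frac{w'}{\|w'\|^2}\Big\|=\frac{\|w-w'\|}{\|w\|\|w'\|}.$$

Applying it to $Qv_j$ and $Qv'$, we obtain

$$\|S_j-S_{j-1}\|\le2\|\Pi(v_j-v')\|+4\tau_{j-1}\|v_j-v'\|\le C\big(\sqrt{\pi_j}\,\tau_{j-1}+\rho\big).$$

By (27) and the Cauchy–Schwarz inequality, these norms sum to at most $Ck\rho$. Also $\|S_0\|+\|S_{k-1}\|\le C\sqrt k\rho$. Now (26) and (28) prove (25). □

We say that $f$ has *quadratic growth* if, for some $\mu>0$,

$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2. \tag{29}$$

**Corollary 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let (29) hold near $x^*$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some nonempty open set of starting points has the following property: every admissible run from it satisfies $\Delta_k>\varepsilon$ for all its iterates with $k\le c/\varepsilon$.*

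*Proof.* Take the points with

$$4\sqrt{\varepsilon/\mu}<\|\Pi x_0\|<5\sqrt{\varepsilon/\mu},\qquad \|Qx_0\|<\varepsilon.$$

For small $\varepsilon$ we have $\rho\le2\|\Pi x_0\|$, and $\Lambda\le C\varepsilon$ by (11). If $c$ is small and $k\le c/\varepsilon$, then (25) gives $\|\Pi x_k\|\ge\frac12\|\Pi x_0\|$. By (29), $\Delta_k>2\varepsilon$. □

The starting points in Corollary 4.2 depend on $\varepsilon$. The corollary excludes any linear rate that is uniform near $x^*$, but it does not bound the asymptotic rate of a single run. For convex functions, Algorithm 2.1 has an upper bound of the same order.

**Theorem 4.3.** *Let $f$ be convex and satisfy Assumption 3.1. Let $x^*$ be a minimizer, and put $R=\max_{x\in\mathcal L}\|x-x^*\|$. Then the iterates of Algorithm 2.1 satisfy*

$$\Delta_k\le\frac{6\gamma GR}{\sqrt k},\qquad k\ge1.$$

*If (29) holds on $\mathcal L$, they also satisfy*

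$$\Delta_k\le\frac{128\gamma^2G^2}{\mu k},\qquad k\ge1.$$

*Proof.* Put $R_k=\sup_{j\ge k}\|x_j-x^*\|$. By convexity, Lemma 3.5 applies with $X(x)=x-x^*$ and $a=\Delta_{2k}$. Hence

$$\Delta_{2k}\le\frac{\Delta_k}8+\frac{2\gamma GR_k}{\sqrt k}. \tag{30}$$

Since $R_k\le R$ and $\Delta_1\le GR$, induction gives $\Delta_k\le4\gamma GR/\sqrt k$ when $k$ is a power of two.

Under (29) we have $R_k\le\sqrt{2\Delta_k/\mu}$ and $\Delta_1\le2G^2/\mu$. By the inequality of arithmetic and geometric means, (30) implies

$$\Delta_{2k}\le\frac{\Delta_k}4+\frac{16\gamma^2G^2}{\mu k}.$$

Induction gives $\Delta_k\le64\gamma^2G^2/(\mu k)$ when $k$ is a power of two. Both assertions now follow because $\Delta_k$ is nonincreasing. □

The algorithm uses none of $G$, $R$ and $\mu$. The proofs of Theorems 3.6 and 4.3 also do not use the value of $\beta_k$ at uncapped iterations, so the cap can be added to any method (7). On smooth uniformly convex problems it eventually becomes inactive.

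**Theorem 4.4.** *Let $f$ be twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$. Then the iterates of Algorithm 2.1 converge r-linearly to the minimizer, and only finitely many iterations are capped.*

*Proof.* Conditions (4) and (5) give $f_k-f_{k+1}\ge\delta(1-\sigma)\eta_k^2/L$.

At an uncapped iteration $k\ge1$ we argue as in [15]. Uniform convexity and descent give $\eta_{k-1}\ge\mu\|s_{k-1}\|/2$ and $s_{k-1}^Ty_{k-1}\ge\mu\|s_{k-1}\|^2$. By (6) and (7),

$$\|d_k\|\le\big(1+4L/\mu+t/\mu\big)\|g_k\|.$$

Since $\|g_k\|^2\ge2\mu\Delta_k$, it follows that $\Delta_{k+1}\le q\Delta_k$ for a constant $q\in(0,1)$.

A capped iteration $j$ decreases $f$ by at least $c_2/(j+1)$, where $c_2=\delta(1-\sigma)\gamma^2\|g_0\|^2/L$. If $N_k$ of the iterations $k,\dots,2k-1$ are capped, then

$$\frac{c_2N_k}{2k}\le f_k-f_{2k}\to0.$$

Thus $N_k\le k/2$ and $\Delta_{2k}\le q^{k/2}\Delta_0$ for large $k$. Hence $\|x_k-x^*\|$ and $\|g_k\|$ tend to zero r-linearly. In particular, $\|g_k\|\le\gamma\|g_0\|/\sqrt{k+1}\le\bar\eta_k$ for all large $k$. □

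## 5. Examples

Theorem 3.3 allows a run to end because the line search reaches a point of nondifferentiability. In the following example this cannot happen. We write $x=(\zeta_1,\zeta_2,\zeta_3)$.

**Proposition 5.1.** *Let*

$$f(x)=\sqrt{\zeta_1^2+\zeta_2^2}+\tfrac12\big(\zeta_1^2+2\zeta_2^2+\zeta_3^2\big),$$

*and fix any $t>0$ and $0<\delta<\sigma<1$. Let $x_0$ be sufficiently close to the minimizer $0$, with all three coordinates nonzero. Then, for every choice of strong Wolfe steps:*

1. *$f$ is smooth along every search line of TMLS-DL, so the method continues indefinitely;*
2. *the iterates converge r-linearly to a nonstationary point $(0,0,\bar\zeta)$, with $|\bar\zeta|\ge\frac12|\zeta_3(x_0)|$.*

*The same conclusions hold with exact searches for TMLS-DL and for the PRP, HS, LS, DL and HZ methods.*

*Proof.* The minimizer is conical, with $F(x)=(\zeta_1,\zeta_2)$, $u^*=0$ and $\sigma_*=1$. Every run that avoids the $\zeta_3$-axis is therefore admissible, by case (a).

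The first search line misses the axis, because $\zeta_1\partial_2f-\zeta_2\partial_1f=\zeta_1\zeta_2\ne0$ at $x_0$. Suppose that the run has reached $x_k$ off the axis, with $k\ge1$. All gradient norms are $1+O(\varrho)$, so (6) and (22) give

$$\beta_k=\tfrac12\|y_{k-1}\|^2+O(\varrho)\ge c.$$

The proof of Lemma 3.1 shows that $\|P_kd_{k-1}\|\ge n_{k-1}\ge c$. Hence the component of $d_k$ orthogonal to $g_k$ has norm at least $c$.

If the $k$th search line met the axis, then $Qd_k$ would be parallel to $Qx_k$. But $\|d_k\|\le D$, $\|\Pi d_k\|=O(\varrho)$ by (19), and $g_k=Qx_k/\|Qx_k\|+O(\varrho)$. The orthogonal component would then be $O(\varrho)$, which is impossible for small $\varrho$. So $f$ is smooth and coercive along the line, and the line search succeeds.

For this function $\Pi g(x)=\Pi x$. Put $Z=\sup_k\|\Pi(x_k-x_0)\|$. For $x_0$ close to $0$, (21) gives $Z\le\frac13(\|\Pi x_0\|+Z)$, so $Z\le\frac12\|\Pi x_0\|$. Theorem 3.3 now gives the second assertion, since the only stationary point is $0$.

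With exact searches, the five classical methods coincide. Their parameter $g_k^Ty_{k-1}/\|g_{k-1}\|^2$ has the same expansion as above, so the proof is unchanged. □

With exact searches, memoryless BFGS generates the HS iterates, whether or not it is scaled. It therefore also fails on this function.

Two families of applications have the structure of Assumption 3.2.

*Group-sparse regression.* Let $f(x)=\phi(x)+\sum_i\|x_{I_i}\|$, where $\phi$ is $C^2$ and uniformly convex, and the groups $I_i$ are disjoint and have at least two elements. Suppose that some but not all groups vanish at $x^*$, and that $\|\nabla_{I_i}\phi(x^*)\|<1$ for those that do. Then $F$ collects the vanishing groups, and $K$ is a product of balls. Corollary 4.2 and Theorem 4.3 apply. If exactly one group vanishes, Theorem 3.3 applies as well.

*Largest eigenvalue.* Let $f$ be the largest eigenvalue of a symmetric matrix depending smoothly on $x$, with multiplicity $p\ge2$ at the unique minimizer. Locally, $f$ is the largest eigenvalue of a smooth $p\times p$ block $W(x)$. Take $h=\operatorname{tr}W/p$, let $F$ be the traceless part of $W$, and put

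$$K=\{U-I/p:\ U\succeq0,\ \operatorname{tr}U=1\}.$$

Assumption 3.2 then asks for transversality, strict complementarity and $n\ge p(p+1)/2$. For $p=2$ the set $K$ is a disc, so the minimizer is conical after a rescaling of $F$.

## 6. Conclusions

The self-restarting property gives TMLS-DL its linear rate on smooth uniformly convex problems. At a conical minimizer, the same property makes admissible runs miss the solution from most nearby starting points. At any minimizer satisfying Assumption 3.2 with quadratic growth, no choice of parameters lets admissible runs improve on the worst-case order $1/\varepsilon$. Capping the slope gives a method that converges on nonsmooth problems, attains this order for convex functions with quadratic growth, and keeps the smooth linear rate.

The negative results do not cover methods that use subgradients on the active manifold, keep a longer memory, or combine arbitrary parameters with loose line searches. The upper bounds count iterations and leave out the work inside each search. We have not optimized the constant $\gamma$ or tested Algorithm 2.1 numerically.
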